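# The Learning Curves of a Confidence Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In realizable binary classification at a confidence threshold $t\ge1/2$, an abstention costs $1$ and an error costs $K=1/(1-t)$. Jiang (2026) showed that the minimax risk after $m-1$ examples is of order $\pi(m)/m$ for a combinatorial profile $\pi$ of the class, and asked which profiles occur. We answer this question up to absolute constants, for every $K$, VC dimension $d$ and star number $s$. A profile is linear up to a point $D$, then a concave function of $\ln m$ with slope at most $D$, and constant from $m=s$ on. Every such curve within the known bounds is attained by a class built from cliques of random graphs. The classification shows how far Jiang's lower bound against parameters independent of the sample size can be improved. The best rate formula of the form $\min\{\theta,m\}/m$ loses a factor of order $R=\min\{K,d,\log s'/\log\log s'\}$, where $s'=s/\max\{K,d\}$. The best formula of any form that is monotone in one parameter loses a factor of order $\sqrt R$.

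## 1 Introduction

Kalai et al. (2025) suggest scoring language models against an announced confidence threshold $t$. After normalization this is the reject-option loss of Chow (1970), with cost $1$ for abstaining and $K=1/(1-t)$ for erring. At both ends of the range of $t$, realizable minimax learning curves have a single shape. They are of order $\min\{1,d/n\}$ for $t\le1/2$ and $\min\{1,s/n\}$ for $t=1$, where $d$ is the VC dimension and $s$ the star number.

For the thresholds in between, Jiang (2026) proved that the minimax risk is of order $\pi(n+1)/(n+1)$, where $\pi(m)$ measures the panel systems that the class shatters on $m$ points. All the natural classes treated there have $\pi(m)\asymp\min\{m,D\}$ for some $D$. The same paper also constructs classes whose profile stays at order $\max\{K,d\}$ for arbitrarily long and eventually reaches order $Kd$. It leaves open how a profile can pass from one level to another (Jiang, 2026, Section 5).

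> **Question 1.** Which functions $m\mapsto\pi(m)$ are the profiles of classes of a given VC dimension?

We answer the question with the star number prescribed as well.

**Main Theorem (informal).** *Fix $t\in[1/2,1)$. Up to absolute constants, the profiles of the classes with VC dimension $d$ and star number $s$ are exactly the functions*
$$\min\{m,D\}\cdot\varphi\big(\ln_+(m/D)\big).$$
*Here $\max\{d,\min\{K,s\}\}\le D\le\min\{Kd,s\}$. The function $\varphi$ is concave and nondecreasing, satisfies $1\le\varphi(v)\le\min\{1+v,Kd/D\}$, and is constant from $v=\ln(s/D)$ on.*

First, we construct a class for each of these curves, on a domain of exactly $s$ points. The sample complexity can therefore carry a factor $\sqrt{\ln(1/\varepsilon)}$ or $\ln\ln(1/\varepsilon)$, or alternate between plateaus and growth, until it reaches order $Kd/\varepsilon$.

Second, we show that there are no other curves. The proof turns a hard prior on many points into a hard prior on few points, and it works for any finite set of labels. One consequence is that the sample complexity satisfies $n(\varepsilon^2)\asymp n(\varepsilon)/\varepsilon$, with constants independent of the class and the threshold.

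Finally, we determine how well one parameter can describe a learning curve. Jiang's Theorem 2 shows that the formula $\min\{\theta,n+1\}/(n+1)$ loses a factor of order $\min\{K,d\}$ when $s$ is unrestricted. We find the loss for every $s$, both for this formula and for the best monotone formula.

### 1.1 Related work

**Reject option and learning curves.** The closest work is Jiang (2026). From it we take the reduction to a leave-one-out value, which goes back to Haussler et al. (1994), and the idea of using flag complexes that are thick globally and thin on small sets. The complexes used there come from Arzhantseva et al. (2009), and their profiles are estimated below the systole and on the whole domain. Learning without errors is studied by El-Yaniv and Wiener (2010) and Hanneke (2016), and Theorem 2(b) uses the standard leave-one-out bound on the disagreement region. Bousquet et al. (2021) classify learning curves without abstention, with constants that depend on the distribution. Our curves are minimax.

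**Conditioning and random graphs.** Revealing random coordinates while tracking an entropy is the pinning method of Montanari (2008) and Raghavendra and Tan (2012). We combine it with label-dependent subsampling, as in boosting by filtering (Schapire, 1990) and local case-control sampling (Fithian and Hastie, 2014). Our classes are unions of random clique complexes (Kahle, 2009). Their analysis passes to neighborhoods repeatedly, as in Erdős and Szekeres (1935). Kuang and Wang (2026) study a related problem on small dense subhypergraphs at fixed uniformity.

## 2 Setting and curves

### 2.1 Loss, minimax risk and the leave-one-out value

Fix $K\in[2,\infty)$ and let $\lambda=K-1\ge K/2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants, and $\ln_+=\max\{0,\ln\}$.

**Loss and minimax risk.** Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ with $\mathcal X$ countable. A learner receives $n$ i.i.d. points labeled by a member of $\mathcal H$. At a fresh point it pays $0$ for the correct label, $1$ for abstaining and $K$ for the wrong label. The minimax risk $M_n(\mathcal H)$ is the infimum over learners of the worst expected loss over distributions and targets.

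The class is *nontrivial* if two distinct members agree at some point. Its star number $s$ (Hanneke and Yang, 2015) is the supremum, over finite $U$ and $y\in\mathcal H|_U$, of the number of $x\in U$ such that some pattern of $\mathcal H|_U$ differs from $y$ exactly at $x$.

**The leave-one-out value.** For a nonnegative vector $p$ indexed by the labels, with sum $|p|$, let
$$\chi(p)=\min\Big\{|p|,\ K\min_y\,(|p|-p(y))\Big\}.$$
This is the Bayes cost of $p$. It is concave, homogeneous and nondecreasing in each coordinate. Writing $\mathcal L$ for a conditional law, put
$$F(m)=\max_{U,Y}\ \sum_{x\in U}\mathbb E\,\chi\big(\mathcal L(Y_x\mid Y_{U\setminus x})\big),$$
where $|U|\le m$ and $Y$ is a random element of $\mathcal H|_U$. The function $F$ is nondecreasing, and $F(1)=1$ if $|\mathcal H|\ge2$. The definitions of $F$ and $s$ make sense for any finite label set. For two labels, grouping the sum by the edges of the one-inclusion graph shows that $F(m)$ is Jiang's $F_\lambda(\mathcal H,m)$.

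### 2.2 Panel systems and curves

**Panel systems.** A *panel system* of rank $k$ consists of a nonempty family of lower sets of size $k-1$ and a nonempty family of upper sets of size $k$. Let $a$ be the least number of upper sets containing a lower set, and $b$ the least number of lower sets contained in an upper set. Both must be positive, and the *value* of the system is $\min\{a,\lambda b\}$.

The class *shatters* a panel system on $U$ if there is a center in $\{0,1\}^U$ such that flipping it on any lower or upper set gives a pattern of $\mathcal H|_U$. The *profile* $\pi(m)$ is the largest value of a shattered panel system with $|U|\le m$.

We use three facts about nontrivial binary classes from Jiang (2026, equation (1), Theorem 1(b), Lemmas B.9 and D.6). With $D_-=\max\{d,\min\{K,s\}\}$,
$$\frac{F(n+1)}{2e(n+1)}\le M_n(\mathcal H)\le\frac{F(n+1)}{n+1},\tag{1}$$
$$\tfrac12\pi(m)\le F(m)\le4\pi(m),\tag{2}$$
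$$\tfrac12\min\{m,D_-\}\le F(m)\le\min\{m,s,Kd\}.\tag{3}$$
These settle the cases $d=\infty$ and $s=1$. For binary classes we therefore assume that $1\le d<\infty$ and $\max\{2,d\}\le s\le\infty$.

**Curves.** A *$(K,d,s)$-curve* is a function $\psi(m)=\min\{m,D\}\,\varphi(\ln_+(m/D))$ such that:

- **(C1)** $D_-\le D\le\min\{Kd,s\}$;
- **(C2)** $\varphi:[0,\infty)\to[1,Kd/D]$ is concave and nondecreasing, and $\varphi(v)\le1+v$;
- **(C3)** $\varphi$ is constant on $[\ln(s/D),\infty)$ if $s<\infty$.

By (C1), $D<s$ implies $D\ge\max\{K,d\}$. By (C2), $\psi$ is nondecreasing on $(0,\infty)$, the ratio $\psi(m)/m$ is nonincreasing and at most $1$, and
$$\varphi(v)\ge\varphi(u)\min\{1,v/u\}\qquad(u>0,\ v\ge0).\tag{4}$$

## 3 Main results

### 3.1 All profiles

**Theorem 1 (Classification).**

**(a)** *For every nontrivial binary class with VC dimension $d$ and star number $s$, there is a $(K,d,s)$-curve $\psi$ with $\pi(m)\asymp\psi(m)$ for all $m\ge1$.*

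**(b)** *For every $(K,d,s)$-curve $\psi$, there is a nontrivial binary class on $s$ points, with VC dimension $d$ and star number $s$, such that*
$$\psi(m)/50\le\pi(m)\le43\,\psi(m)\qquad\text{for all }m\ge1.$$

*In both parts, $M_n(\mathcal H)\asymp\psi(n+1)/(n+1)$ for all $n\ge1$.* (proof in Section 4 and Appendices A and B)

Part (a) rests on two inequalities between sample sizes.

**Theorem 2 (Growth and saturation).** *Let $\mathcal H$ have at least two members and any finite label set, and let $m,N\ge1$.*

**(a)** *If $m>4eF(m)$, then*
$$F(N)\le64\,F(m)\,\max\left\{2,\ \frac{\ln\big(eN/F(N)\big)}{\ln\big(m/(4eF(m))\big)}\right\}.$$

**(b)** *If $s<\infty$, then $F(N)\le4F(s)$.* (proof in Section 4.2)

Thus a long plateau forces slow growth afterwards. If $F(m)\le D$ and $m\ge100D$, then reaching the level $rD$, for large $r$, takes at least $D(m/D)^{\Omega(r)}$ points.

**Corollary 3 (Sample complexity).** *Let $\mathcal H$ and $\psi$ be as in either part of Theorem 1, and let $n(\varepsilon)$ be the least $n\ge1$ with $M_n(\mathcal H)\le\varepsilon$. For every $\varepsilon$ below an absolute constant,*
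$$n(\varepsilon)\asymp\frac D\varepsilon\,\varphi\Big(\ln\frac1\varepsilon\Big).$$
*In particular, $n(\varepsilon^2)\asymp n(\varepsilon)/\varepsilon$.* (proof in Appendix C)

For example, for $K=d$ and every $\alpha\in[0,1]$, some class has $n(\varepsilon)\asymp(d/\varepsilon)\min\{\ln^\alpha(1/\varepsilon),d\}$.

### 3.2 The best single parameter

Fix $K,d,s$. A *rate formula* consists of a parameter $\theta(\mathcal H)\in[0,\infty]$ and a function $\Psi(\theta,n)$ that is nondecreasing in $\theta$. Both may depend on $K$, $d$ and $s$. Its *loss* is the infimum of $C/c$ over the positive constants such that
$$c\,\Psi(\theta(\mathcal H),n)\le M_n(\mathcal H)\le C\,\Psi(\theta(\mathcal H),n)$$
for all $n\ge1$ and all nontrivial binary classes with VC dimension $d$ and star number $s$.

Let $D_0=\max\{K,d\}$ and $S=\ln_+(s/D_0)$. Let $r\in[1,\infty]$ solve $r\ln r=S$, and put $R=\min\{K,d,r\}$.

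**Theorem 4 (Optimal loss of one parameter).**

**(a)** *The least loss of a formula with $\Psi(\theta,n)=\min\{\theta,n+1\}/(n+1)$ is of order $R$.*

**(b)** *The least loss of any rate formula is of order $\sqrt R$.* (proof in Appendix C)

By (a), the loss $q=\min\{K,d\}$ of Jiang's Theorem 2 first appears, for large $q$, at star number $D_0\,q^{\Theta(q)}$. A domain of that size suffices. By (b), changing the formula can reduce the loss to its square root and no further.

## 4 Proof of Theorem 1 and technical overview

### 4.1 A class for every curve

The building block is a graph in which a large $b$ requires exponentially many vertices, at a rate that we choose.

**Lemma 5 (Blocks).** *Let $k\ge1$ be an integer, $D\ge k$ and $u\ge8$. Some graph on $\lceil De^{2u}\rceil$ vertices has the following properties.*

1. *Its $(k-1)$-cliques and $k$-cliques form a panel system with $a\ge4Du$ and $b=k$.*
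2. *Every panel system of cliques on at most $m$ vertices with $a\ge42D$ has $b\le1+(2k/u)\ln(m/D)$.*

*Proof.* Let $\sigma=e^{-u/(2k)}$. Appendix A shows that, with positive probability, the random graph with edge probability $\sigma^2$ satisfies both of the following.

- **(G1)** Every set of fewer than $k$ vertices has at least $4Du$ common neighbors.
- **(G2)** Every set of $n\ge42D$ vertices induces a graph of average degree less than $\max\{42D,\sigma n\}$.

Property 1 follows from (G1). For property 2, we show by induction on $j\ge1$ that in a panel system of cliques with $a\ge42D$ and $b\ge j$, the union $U$ of the upper sets satisfies
$$|U|\ge42D\,\sigma^{-(j-1)}.$$
For $j=1$ this follows from $|U|\ge a$.

Let $j\ge2$. By (G2), some $x\in U$ has fewer than $\max\{42D,\sigma|U|\}$ neighbors in $U$. Keep the lower and upper sets that contain $x$, and delete $x$ from each. A kept lower set retains all its upper sets, and a kept upper set loses at most one lower set. We obtain a panel system of cliques with $a\ge42D$ and $b\ge j-1$ on the neighbors of $x$ in $U$. By induction,
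$$42D\,\sigma^{-(j-2)}<\max\{42D,\sigma|U|\}.$$
The maximum must be $\sigma|U|$, which completes the induction. Taking logarithms at $j=b$ gives property 2. ∎

We now prove Theorem 1(b) for the curve given by $D$ and $\varphi$.

**Step 1: the class.** Let $J=\{u\in\{8,16,32,\dots\}:De^{3u}\le s\}$. Put $k_0=\lceil D/K\rceil$, and $k_u=\lceil D\varphi(u)/K\rceil$ for $u\in J$. All these integers are at most $d\le D$. If $u\in J$, then $D<s$, so $K\le D$ and
$$D\varphi(u)\le Kk_u\le2D\varphi(u)\le4Du.\tag{5}$$

In a domain of $s$ points, choose disjoint parts $X_0$ of size $\lceil D\rceil$ and $X_u$ of size $\lceil De^{2u}\rceil$ for $u\in J$. They fit, because the parts up to index $u$ have at most $2D+4De^{2u}\le De^{3u}\le s$ points. On $X_u$ place the graph of Lemma 5 for $(k_u,D,u)$. The *faces* are:

- the subsets of the domain with at most one point;
- the subsets of $X_0$ with at most $k_0$ points, and the subsets of one fixed $d$-subset of $X_0$;
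- for each $u\in J$, the cliques in $X_u$ with at most $k_u$ points.

Let $\mathcal H$ consist of the indicators of the faces. Subsets of faces are faces, so $\mathcal H|_U$ consists of the indicators of the faces inside $U$. Hence the VC dimension is the largest size of a face, which is $d$. The empty set and the singletons show that $\mathcal H$ is nontrivial and has star number $s$.

**Step 2: the lower bound.** Let $n=\min\{m,\lceil D\rceil\}$ and $j=\min\{k_0,\lceil n/2\rceil\}$. The $(j-1)$-subsets and $j$-subsets of $n$ points of $X_0$ form a panel system that is shattered with center $0$. It has $a\ge n/2$ and $\lambda b\ge\frac12\min\{D,n\}$. Thus $\pi(m)\ge\frac12\min\{m,D\}$.

Let $v=\ln_+(\min\{m,s\}/D)$, so that $\psi(m)=\min\{m,D\}\varphi(v)$ by (C3). If $v<24$, then $\varphi(v)\le25$ and $\pi(m)\ge\psi(m)/50$.

Otherwise take the power of two $u$ with $v/6<u\le v/3$. Then $u\in J$ and $|X_u|\le m$. Property 1 of Lemma 5, together with (5) and (4), gives
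$$\pi(m)\ge\lambda k_u\ge D\varphi(u)/2\ge\psi(m)/12.$$

**Step 3: the upper bound.** Take a shattered panel system on at most $m$ points, with any center. Its value is at most $a\le\min\{m,s\}$, so we may assume $m>D$ and $a>43D$. Then $D<s$ and $K\le D$, so we may also assume $b\ge2$.

The patterns of its lower and upper sets are the indicators of two families $\mathcal A$ and $\mathcal W$ of faces. Call two faces adjacent if they differ in one point. Each face of $\mathcal A$ is adjacent to at least $a$ faces of $\mathcal W$, and each face of $\mathcal W$ to at least $b$ faces of $\mathcal A$.

Let $j-1$ be the largest size of a face in $\mathcal A$. Keep the faces of size $j-1$ in $\mathcal A$ and those of size $j$ in $\mathcal W$. A kept face of $\mathcal A$ loses at most $d\le D$ neighbors, and a kept face of $\mathcal W$ loses none. The kept faces therefore form a panel system with parameters $a'\ge42D$ and $b'\ge b\ge2$.

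In particular $j\ge2$. So each upper set lies within one part, and each lower set is nonempty and lies in the same part as its upper sets. Restrict the system to a part that contains an upper set. This does not decrease $a'$ or $b'$. The part is not $X_0$, since $|X_0|\le2D$, so it is some $X_u$.

Let $v=\ln(m/D)$. We have $b\le k_u$, and Lemma 5 gives $b\le1+2k_uv/u$. By (5) and (4),
$$\lambda b\le K+2Kk_u\min\{1,v/u\}\le D+4D\varphi(u)\min\{1,v/u\}\le5\psi(m).$$
This proves part (b). The statement about $M_n$ follows from (1) and (2). ∎

### 4.2 Hard priors on few points

We prove Theorem 2 by selecting a small subset of the domain that depends on the labels. The following lemma permits this, provided that we condition on the selection.

**Lemma 6 (Random domains).** *Let $Y$ be a random element of $\mathcal H|_U$, let $\xi$ be a discrete random variable, and let $W\subseteq U$ be determined by $\xi$. Then*
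$$\mathbb E\sum_{x\in W}\chi\big(\mathcal L(Y_x\mid\xi,Y_{W\setminus x})\big)\le F(m)\Big(1+\frac{\mathbb E|W|}m\Big).$$
*In particular, $F(N)\le F(m)(1+N/m)$.*

*Proof.* Condition on $\xi$ and split $W$ into $\lceil|W|/m\rceil$ pieces of size at most $m$. Given also the labels of the other pieces, the labels of one piece form a random pattern of a projection of $\mathcal H$. So each piece contributes at most $F(m)$. The last claim is the case $W=U$. ∎

Let $\eta(z)=z\ln(e/z)$, with $\eta(0)=0$. It is concave and increasing on $[0,1]$. The next lemma bounds the cost that is lost when the most likely label is downweighted.

**Lemma 7 (One point).** *Let $\Lambda>e$ and $L=\ln(\Lambda/e)$. Let $p'$ be a random probability vector with mean $p$, and let $y^*$ be a most likely label under $p$. Put $z=\chi(p)$, $z'=\chi(p')$ and $w=\min\{1,\Lambda z\}$. Obtain $\tilde p$ from $p'$ by multiplying its coordinate $y^*$ by $w$. Then $\mathbb E|\tilde p|\le2\Lambda z$ and*
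$$z\le\mathbb E\chi(\tilde p)+2(z-\mathbb Ez')+\frac{\eta(z)-\mathbb E\eta(z')}L.$$

*Proof.* Let $q=1-p(y^*)$ and $q'=1-p'(y^*)$. Then $z=\min\{1,Kq\}\ge q$, so $\mathbb E|\tilde p|\le q+w\le2\Lambda z$.

By Jensen's inequality, both differences in the display are nonnegative. This settles the cases $z=0$ and $w=1$. In the remaining case, $0<w=\Lambda z<1$ and $z=Kq=\mathbb E[Kq']$. We claim that
$$z'\le\chi(\tilde p)+z'\mathbf 1[z'>w]+(Kq'-z').\tag{6}$$
All three terms on the right are nonnegative, so assume $z'\le w$.

- If $q'\le1/2$, then under $\tilde p$ abstaining costs at least $w$, answering $y^*$ costs $Kq'\ge z'$, and any other answer costs at least $Kw(1-q')\ge w$. Hence $\chi(\tilde p)\ge z'$.
- If $q'>1/2$, then $\chi(\tilde p)\ge\chi(wp')=wz'$, and $(1-w)z'\le1-w\le1-z'\le Kq'-z'$.

This proves (6). Taking expectations and adding $z-\mathbb Ez'$ to both sides gives
$$z\le\mathbb E\chi(\tilde p)+2(z-\mathbb Ez')+\mathbb E\big[z'\mathbf 1[z'>\Lambda z]\big].$$
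Finally,
$$\eta(z)-\mathbb E\eta(z')=\mathbb E\big[z'\ln(z'/z)-z'+z\big]+(z-\mathbb Ez')\ln(1/z).$$
The last term is nonnegative. The expression in square brackets is always nonnegative, and it is at least $Lz'$ when $z'>\Lambda z$. ∎

For Theorem 2(a), let $U$ and $Y$ attain $F(N)$. Write
$$f=F(m),\qquad\Lambda=\frac m{4f},\qquad L=\ln\frac\Lambda e>0,\qquad\ell=\ln\frac{eN}{F(N)}.$$

**Step 1: revealing the labels.** Give the points of $U$ independent uniform times in $(0,1]$, independent of $Y$. Let $U_\alpha$ be the set of points with time at most $\alpha$, and let
$$p_x(\alpha)=\mathcal L\big(Y_x\mid U_\alpha\setminus x,\ Y_{U_\alpha\setminus x}\big).$$
This is a martingale in $\alpha$, and it is independent of the time of $x$. By concavity, the functions
$$A(\alpha)=\sum_{x\in U}\mathbb E\chi(p_x(\alpha)),\qquad Z(\alpha)=\sum_{x\in U}\mathbb E\,\eta\big(\chi(p_x(\alpha))\big)$$
are nonincreasing. Since $A(\alpha)\ge A(1)=F(N)$, Jensen's inequality gives
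$$0\le Z(\alpha)\le A(\alpha)\ln\frac{e|U|}{A(\alpha)}\le\ell A(\alpha).\tag{7}$$

**Step 2: thinning a time window.** Fix $0\le\alpha<\beta\le1$. For each $x$, define $y_x^*$, $w_x$ and $\tilde p_x$ as in Lemma 7 from $p=p_x(\alpha)$ and $p'=p_x(\beta)$, breaking ties in a fixed order. Let $B=U_\beta\setminus U_\alpha$.

Form $W\subseteq B$ as follows. Keep $x$ if $Y_x\ne y^*_x$, and otherwise keep it with probability $w_x$, using independent coins. Let $\xi=(U_\alpha,B,W,Y_{U_\alpha})$.

To compute the posteriors, put $\zeta_x=(U_\alpha,B,W\setminus x,Y_{U_\beta\setminus x})$. On the event $x\in B$, the selection of $W\setminus x$ depends on $Y$ only through $Y_{U_\beta\setminus x}$. Hence, on this event,
$$\Pr(x\in W,\ Y_x=y\mid\zeta_x)=\tilde p_x(y).$$
Every discarded point $x'\in B\setminus W$ has the label $y^*_{x'}$, which is a function of $\xi$. So on the event $x\in W$, the variables $\zeta_x$ and $(\xi,Y_{W\setminus x})$ determine each other, and $\mathcal L(Y_x\mid\xi,Y_{W\setminus x})=\tilde p_x/|\tilde p_x|$.

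The event $x\in B$ has probability $\beta-\alpha$ and is independent of $\tilde p_x$. By homogeneity, the left side of Lemma 6 therefore equals $(\beta-\alpha)\sum_x\mathbb E\chi(\tilde p_x)$. Likewise, $\mathbb E|W|=(\beta-\alpha)\sum_x\mathbb E|\tilde p_x|$, which is at most $2\Lambda(\beta-\alpha)A(\alpha)$ by Lemma 7. Lemma 6 and the choice of $\Lambda$ give
$$\sum_x\mathbb E\chi(\tilde p_x)\le\frac f{\beta-\alpha}+\frac{A(\alpha)}2.$$
Now apply the second inequality of Lemma 7 to each $x$, conditionally on $U_\alpha\setminus x$ and its labels, and sum over $x$:
$$\frac{A(\alpha)}2\le\frac f{\beta-\alpha}+2\big(A(\alpha)-A(\beta)\big)+\frac{Z(\alpha)-Z(\beta)}L.\tag{8}$$

**Step 3: a potential.** Let $\rho=\max\{2,\ell/L\}$, $\gamma=1/(8\rho)$ and $G=\rho A+Z/L$. By (7), $\rho A\le G\le2\rho A$, so (8) implies
$$G(\beta)\le(1-2\gamma)G(\alpha)+\frac f{\beta-\alpha}.$$
Let $\Gamma=\sup_{0<\beta\le1}\beta G(\beta)$, which is finite. Take $\alpha=(1-\gamma)\beta$ and multiply by $\beta$:
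$$\beta G(\beta)\le\frac{1-2\gamma}{1-\gamma}\,\alpha G(\alpha)+\frac f\gamma\le(1-\gamma)\Gamma+\frac f\gamma.$$
Hence $\Gamma\le f/\gamma^2=64\rho^2f$. Since $\rho F(N)\le G(1)\le\Gamma$, we obtain $F(N)\le64\rho f$. This is Theorem 2(a).

**Saturation.** For Theorem 2(b), let $U$ and $Y$ again attain $F(N)$. Let $T$ contain each point of $U$ independently with probability $1/2$. Call $x\in U$ *open* if some member of $\mathcal H$ agrees with $Y$ on $T\setminus x$ and differs from it at $x$.

At most $s$ points of $T$ are open, and whether $x$ is open is independent of whether $x\in T$. So the set $W$ of open points outside $T$ has $\mathbb E|W|\le s$.

The variable $\xi=(T,Y_T)$ determines $W$ and all labels outside $T\cup W$. The points outside $T\cup W$ thus have leave-one-out cost $0$, and for $x\in W$ we have $\mathcal L(Y_x\mid\xi,Y_{W\setminus x})=\mathcal L(Y_x\mid Y_{U\setminus x})$. Lemma 6 with $m=s$ gives
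$$\frac{F(N)}2=\mathbb E\sum_{x\in U\setminus T}\chi\big(\mathcal L(Y_x\mid Y_{U\setminus x})\big)\le2F(s).\qquad∎$$

Theorem 1(a) follows from Theorem 2 by taking a concave envelope in the variable $\ln m$. Appendix B gives the details.

## 5 Open directions

Theorem 1 treats one threshold at a time, up to constant factors, and its examples are random. First, which functions of the sample size and the threshold jointly are realized by a single class? Second, can the graphs of Lemma 5 be replaced by explicit ones of comparable size? Third, does some familiar family of geometric or Boolean classes require an unbounded factor $\varphi$?

## Appendix A. The random graph of Lemma 5

Let $N=\lceil De^{2u}\rceil\le2De^{2u}$. Each edge is present independently with probability $\sigma^2=e^{-u/k}$. We show that (G1) and (G2) each fail with probability less than $1/2$.

**Common neighbors.** For a set of fewer than $k$ vertices, the number of common neighbors is binomial with mean at least $(N/2)e^{-u}\ge De^u/2$. By the Chernoff bound, it is at least $De^u/4\ge4Du$ except with probability at most $\exp(-De^u/16)$.

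Since $k\le D$, there are at most $(eN/D)^D\le e^{(2u+2)D}$ such sets. For $u\ge8$, the union bound is less than $1/2$.

**Degrees.** Let $X$ be binomial with $T$ trials and success probability $\sigma^2$, and let $x\ge\sigma T$. Markov's inequality applied to $(1+1/\sigma)^X$ gives
$$\Pr(X\ge x)\le\frac{(1+\sigma)^T}{(1+1/\sigma)^x}\le\exp\Big(-x\Big[\ln\frac1\sigma-\frac{1-\sigma}\sigma\ln(1+\sigma)\Big]\Big).$$
On $(0,1)$ we have $1-\sigma\le\frac{1+\sigma}2\ln\frac1\sigma$, and convexity gives $(1+\sigma)\ln(1+\sigma)\le2\sigma\ln2$. So the square bracket is at least $(1-\ln2)\ln(1/\sigma)\ge u/(7k)$.

For a set of $n\ge42D$ vertices, take $T=\binom n2$ and $x=\frac n2\max\{42D,\sigma n\}\ge21kn$. The set violates (G2) with probability at most $e^{-3un}$. There are at most $(eN/n)^n\le e^{2un}$ such sets, and $\sum_{n\ge1}e^{-un}<1/2$. ∎

## Appendix B. Proof of Theorem 1(a)

By (2), it suffices to find a curve with $F\asymp\psi$.

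**The linear part.** Let $m_0$ be the least $m$ with $F(m)\le m/100$. It exists by (3), and $m_0\ge100$. By minimality, $F(m_0)\ge F(m_0-1)\ge m_0/200$.

Put $D=\max\{F(m_0),D_-\}$, which satisfies (C1) by (3). Since $F(m_0)<m_0/2$, the lower bound in (3) gives $D_-\le2F(m_0)$. Therefore
$$F(m_0)\le D\le2F(m_0),\qquad50D\le m_0\le200D.$$

**Growth.** For $m\ge m_0$, Lemma 6 gives $F(m)\le m/50$. Write $\ell(m)=\ln(em/F(m))$ and $u(m)=1+\ln(m/D)$. Then $\ell(m)\ge\ln(50e)$, so $\ln(m/(4eF(m)))\ge\ell(m)/4$. By Theorem 2(a),
$$F(N)\le256\,F(m)\max\{1,\ell(N)/\ell(m)\}\qquad(m,N\ge m_0).$$
Taking $m=m_0$ gives $F(N)\le256D\,\ell(N)$, and hence
$$u(N)=\ell(N)+\ln\frac{F(N)}D\le\ell(N)+\ln(256\,\ell(N))\le3\ell(N).$$
Also $\ell(N)\le2u(N)$, because $F(N)\ge D/2$. Thus, for $m,N\ge m_0$ and $v=\ln(N/D)$,
$$F(N)\lesssim D(1+v),\qquad F(N)\lesssim F(m)\Big(1+\frac v{u(m)}\Big).\tag{9}$$

**The envelope.** Define
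$$\varphi_0(v)=\min\Big\{1+v,\ \ \frac{Kd}D,\ \ \inf_{m\ge m_0}\frac{2F(m)}D\Big(1+\frac v{u(m)}\Big)\Big\}.$$
This is an infimum of nondecreasing affine functions that are at least $1$ on $[0,\infty)$, so it satisfies (C2).

For $N\ge m_0$ and $v=\ln(N/D)$, (9) and (3) give $F(N)\lesssim D\varphi_0(v)$, and the term $m=N$ gives $D\varphi_0(v)\le4F(N)$. For $N<m_0$ we have $F(N)\asymp N\asymp\min\{N,D\}$ and $1\le\varphi_0(\ln_+(N/D))\le1+\ln200$. Consequently
$$F(N)\asymp\min\{N,D\}\,\varphi_0(\ln_+(N/D))\qquad\text{for all }N\ge1.$$

Let $\varphi(v)=\varphi_0(\min\{v,\ln(s/D)\})$. It satisfies (C2) and (C3), and its curve $\psi$ equals the right side of the last display for $N\le s$. For $N>s$, Theorem 2(b) gives $F(N)\asymp F(s)\asymp\psi(s)=\psi(N)$. ∎

## Appendix C. Sample complexity and single parameters

### C.1 Proof of Corollary 3

By Theorem 1, there are absolute constants $c\le1/2$ and $C$ with $c\psi(m)/m\le M_{m-1}\le C\psi(m)/m$ for $m\ge2$. Let $\varepsilon\le c^2$ and $L=\ln(1/\varepsilon)\ge1$.

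Suppose that $M_{m-1}\le\varepsilon$. Then $\min\{1,D/m\}\le\varepsilon/c\le\sqrt\varepsilon$, so $\ln(m/D)\ge L/2$. By (4),
$$m\ge c\psi(m)/\varepsilon\ge cD\varphi(L)/(2\varepsilon).$$

Conversely, let $m=\lceil AD\varphi(L)/\varepsilon\rceil$ with $A\ge1$. Since $\varphi(L)\le1+L$, we have $\ln(m/D)\le(2+\ln2A)L$. By (4), $\psi(m)/m\le(2+\ln2A)\varepsilon/A$, which is at most $\varepsilon/C$ for a large absolute constant $A$.

The last claim follows from $\varphi(L)\le\varphi(2L)\le2\varphi(L)$. ∎

### C.2 Proof of Theorem 4

Assign to each class a curve by Theorem 1(a). If $s\le D_0$, the only curve is $\min\{m,s\}$ and $R=1$, so both claims hold. Assume $s>D_0$. Then every curve has $D\ge D_0$, its $\varphi$ is constant from $S$ on, and
$$\min\{m,D_0\}\le\psi(m)\le D_0\min\{K,d\}.\tag{10}$$

**Lower bounds.** Every loss is at least $1$, so assume $R\ge e$. Let $\psi_1$ be given by $D=D_0$ and $\varphi(v)=\min\{1+v/\ln R,\,R\}$, and let $\psi_2(m)=\min\{m,D_0\sqrt R\}$. Both are $(K,d,s)$-curves, since $R\le\min\{K,d\}$ and $R\ln R\le S$. Let $\mathcal H_1$ and $\mathcal H_2$ realize them by Theorem 1(b). With $m_1=\lceil D_0R\rceil$, we have
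$$\psi_1(m_1)\le3D_0,\qquad\lim_{m\to\infty}\psi_1(m)=D_0R,\qquad\psi_2(m)=D_0\sqrt R\ \text{ for }m\ge m_1.$$

For (a), let $\theta=\theta(\mathcal H_1)$. The upper inequality gives $C\gtrsim1$ at $n=1$, and $C\theta\gtrsim D_0R$ as $n\to\infty$. So $C\min\{\theta,m_1\}\gtrsim D_0R$. The lower inequality at $n=m_1-1$ gives $c\min\{\theta,m_1\}\lesssim D_0$. Hence $C/c\gtrsim R$.

For (b), order the two classes so that $\theta(\mathcal H_i)\le\theta(\mathcal H_j)$. Then $M_n(\mathcal H_i)\le(C/c)M_n(\mathcal H_j)$ for all $n$. Each of the two curves exceeds the other by a factor of at least $\sqrt R/3$ at some $m\ge m_1$. Hence $C/c\gtrsim\sqrt R$.

**Upper bound in (a).** Let $\bar\varphi=\sup\varphi$, $\theta=D\bar\varphi$ and $q=\theta/\psi(\theta)=\bar\varphi/\varphi(\ln\bar\varphi)$. The monotonicity of $\psi(m)$ and of $\psi(m)/m$ gives
$$\min\{m,\theta\}/q\le\psi(m)\le\min\{m,\theta\}.$$
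We have $q\le\bar\varphi\le\min\{K,d\}$. If $q>1$ and $s<\infty$, then $\bar\varphi=\varphi(S)$ and $\ln\bar\varphi<S$, so (4) gives $q\ln q\le q\ln\bar\varphi\le S$. Thus $q\le R$ in all cases.

**Upper bound in (b).** By (a), we may assume $R\ge e$. We define a parameter on curves such that any two curves $\psi_1,\psi_2$ with parameters $\theta_1\le\theta_2$ satisfy
$$\psi_1(m)\le4\sqrt R\,\psi_2(m)\qquad\text{for all integers }m\ge1.\tag{11}$$
Then the formula $\Psi(\theta,n)=\sup\{M_n(\mathcal H):\theta(\mathcal H)\le\theta\}$, with $\sup\emptyset=0$, has loss $O(\sqrt R)$.

*Case $R=\min\{K,d\}$.* Let $1/\theta$ be the first integer at which $\psi$ exceeds $D_0\sqrt R$, with $\theta=0$ if there is none. If $\psi_1(m)\le D_0\sqrt R$, then (10) gives $\psi_1(m)\le\sqrt R\min\{m,D_0\}\le\sqrt R\,\psi_2(m)$. Otherwise $\psi_2(m)>D_0\sqrt R\ge\psi_1(m)/\sqrt R$, again by (10).

*Case $R\ln R=S$.* Let $v_*=\sqrt R\ln R\ge1$ and $\theta=D\varphi(v_*)$. By (4), $\psi\le D\varphi(S)\le\sqrt R\,\theta$. Let $D_i$ be the value of $D$ for $\psi_i$, and write $v_i=\ln_+(m/D_i)$.

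- If $v_2\ge v_*$, then $\psi_2(m)\ge\theta_2\ge\theta_1\ge\psi_1(m)/\sqrt R$.
- If $v_2\le\frac12\ln R$, then $\psi_2(m)\ge m/\sqrt R\ge\psi_1(m)/\sqrt R$.
- Otherwise (4) gives $\psi_2(m)\ge\theta_2v_2/v_*\ge\theta_2/(2\sqrt R)$. Since $D_2\le\theta_2$ and $D_1\ge\theta_1/(1+v_*)$, we have $v_1\le2v_*+\ln(\theta_2/\theta_1)$. By (4) again,
$$\psi_1(m)\le\theta_1\max\{1,v_1/v_*\}\le\theta_1\big(2+\ln(\theta_2/\theta_1)\big)\le2\theta_2.$$

So (11) holds in every case. ∎
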